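# Convergence Rates Beyond Saturation for Tikhonov Regularization with a Non-Smooth Operator: First Arrival Tomography in Simple Media

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofmann, Kaltenbacher, Pöschl and Scherzer showed that a lack of smoothness of the forward operator need not slow down Tikhonov regularization. We prove that, for a classical ill-posed problem, it makes the method faster. The problem is to recover a slowness from first arrival times between boundary points in dimension $n\ge2$, using the penalty $\int u^n$. The exact slowness $u^\dagger$ is assumed smooth and simple, while its competitors are arbitrary bounded nonnegative Borel functions. We prove a variational inequality that controls $\int_K|u-u^\dagger|^r$ for every interior compact set $K$ and every $3/2<r\le2$. It is false in general for $r<3/2$. Without any source condition it gives the rate $O(\delta^{2/3-\epsilon})$ in $L^{3/2}(K)$. For $L^2$ data the rate becomes $O(\delta^{4/5-\epsilon})$ under a second order source condition, which we verify for all radial simple media in a ball with an explicitly weighted data norm. For the homogeneous ball the exponents $2/3$ ($L^1$ data, small regularization parameter) and $4/5$ ($L^2$ data) are exact, whereas the linearized problem cannot exceed $1/2$ and $2/3$ in the same norms.

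## 1 Introduction

We consider the operator equation

$$F(u)=v \tag{1}$$

of first arrival tomography. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary, and let $g_0$ be a known smooth Riemannian metric on $\overline\Omega$, for instance the Euclidean one. A *slowness* is an element of the set $\mathcal D$ of bounded Borel functions $u:\overline\Omega\to[0,\infty)$. Its travel times are

$$d_u(x,z):=\inf_\gamma\int_\gamma u\,|dz|_{g_0},$$

where $\gamma$ runs through the Lipschitz curves in $\overline\Omega$ from $x$ to $z$. The data $F(u)$ are the restriction of $d_u$ to the set $\Gamma$ of pairs of distinct boundary points. Given noisy data $v^\delta$, we minimize over $\mathcal D$ the functional

$$\boxed{\mathcal T_\alpha(u):=\|F(u)-v^\delta\|_V^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\frac1n\int_\Omega u^n\,d\mathrm{vol}_{g_0},} \tag{2}$$

where $V=L^p(\Gamma,\mu)$ and $1\le p\le2$. For $n=p=2$ this is classical quadratic Tikhonov regularization.

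For smooth operators in Hilbert spaces, a source condition gives the rate $\delta^{1/2}$ [5]. A second order source condition gives $\delta^{2/3}$ [16], and there the method saturates [4]. Hofmann, Kaltenbacher, Pöschl and Scherzer [11] introduced a variational inequality that preserves the first rate for non-smooth operators. They also observed that a loss of smoothness can go together with better prospects of reconstruction. In their sufficient conditions, however, the linearization error is still a disturbance, which has to be dominated by the Bregman distance or the residual.

In (1) the linearization error is too large to be dominated by the Bregman distance. But it has a sign, and we show that it is *coercive* on rapidly oscillating perturbations, which the linearized operator hardly sees. The results are as follows. In all of them $u^\dagger$ is smooth and simple, $K\subset\Omega$ is compact, and $\epsilon>0$ is arbitrary.

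1. For $3/2<r\le2$ there are $c,C>0$ such that
$$c\int_K|u-u^\dagger|^r\,dz\le\mathcal R(u)-\mathcal R(u^\dagger)+C\|F(u)-F(u^\dagger)\|_V\quad\text{for all }u\in\mathcal D \tag{3}$$
(Theorem 3.1). The Bregman distance accounts for $r=2$ only. The threshold $3/2$ cannot be lowered (Proposition 5.2). As a by-product, the conformal volume comparison theorem for simple manifolds is stable with every exponent $r\in(3/2,2]$ (Corollary 3.6).

2. With the usual parameter choice and no source condition, the error in $L^{3/2}(K)$ is $O(\delta^{2/3-\epsilon})$ (Theorem 4.1). For $p>1$, under a second order source condition, it is $O(\delta^{2p/(2p+1)-\epsilon})$ (Theorem 4.4). This condition holds for all radial simple media in a ball, with a fixed explicit measure $\mu$ (Proposition 5.1).

3. For the homogeneous ball with this measure, the exponent $2p/(2p+1)$ is exact. If $F$ is replaced by its linearization, the exponent is at most $p/(p+1)$ (Theorem 6.1). For $p=1$ both statements concern small $\alpha$. So the nonlinear problem is regularized strictly faster than its own linearization.

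The improved rates are interior estimates in $L^r$ with $r<2$. We claim no improvement in $L^2$, and we do not decide (3) for $r=3/2$.

## 2 Notation and Assumptions

Constants $c,C$ may depend on the geometry, on $u^\dagger$, $K$, $\mu$, the exponents, and the function $\varphi$ below. They never depend on the competitor $u$, not even through $\sup u$. Spaces $L^r$ over subsets of $\mathbb R^n$ refer to Lebesgue measure.

**Assumption 2.1.** *The function $u^\dagger\in C^\infty(\overline\Omega)$ is positive, $v=F(u^\dagger)$, and the metric $g:=(u^\dagger)^2g_0$ is* simple: *the boundary is strictly convex, no geodesic is trapped, and there are no conjugate points.*

We write $d=d_{u^\dagger}$, and $\gamma_{xy}$ for the unit speed $g$-geodesic (*ray*) from $x$ to $y$. It is unique and minimizing. On the unit sphere bundle $S\Omega$ of $g$ we have the geodesic flow $\Phi_t$, its generator $X$, and the invariant measure $d\Sigma=d\theta\,d\mathrm{vol}_g$, where $d\theta$ has mass one on each fibre. The mean of a function $W$ over the fibres is denoted by $\overline W$. We write $d\mathrm{vol}_g=\nu\,dz$ and

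$$If(x,y):=\int_0^{d(x,y)}f(\gamma_{xy}(t))\,dt,\qquad Af:=I(f/u^\dagger).$$

Thus $Au$ is the travel time of $u$ along the rays of $u^\dagger$, and $Au^\dagger=v$.

We use three standard facts about simple metrics (see [17], and [15, 18] for the third).

**(S1)** The metric $g$ extends to a simple metric on the closure of a domain $\Omega_1\supset\overline\Omega$. If $x$ is the point where the ray through $(z,\theta)$ enters $\Omega$, then $(z,\theta)\mapsto(x,z)$ is a diffeomorphism from $S\Omega$ onto $\partial\Omega\times\Omega$. We identify these manifolds. The flow leaves $x$ fixed, and $X=\nabla_gd(x,\cdot)$.

**(S2)** (Santaló's formula.) For bounded Borel functions $W$,

$$\int_{S\Omega}W\,d\Sigma=\int_\Gamma\int_0^{d(x,y)}W(\gamma_{xy}(t),\dot\gamma_{xy}(t))\,dt\,d\lambda(x,y),$$

$$d\lambda=\cos\vartheta_x\,d\theta\,dS_g(x)=\frac{\cos\vartheta_x\cos\vartheta_y}{|S^{n-1}|\,\mathcal J(x,y)}\,dS_g(x)\,dS_g(y). \tag{4}$$

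Here $\vartheta_x,\vartheta_y$ are the acute angles between the ray and the normals, and $\mathcal J\asymp d^{n-1}$ is the Jacobian of geodesic polar coordinates.

**(S3)** The transform $I$ is injective on $C^\infty(\overline\Omega)$. Its adjoint $I^*:L^2(\lambda)\to L^2(\mathrm{vol}_g)$ takes the mean over the rays through a point. In $\Omega$, the operator $I^*I$ is an elliptic pseudodifferential operator of order $-1$ with positive principal symbol.

**Assumption 2.2.** *The measure $\mu$ is finite, $\lambda\le C\mu$, and $\|v^\delta-v\|_V\le\delta$.*

We denote by $\beta$ the norm of the embedding $V\subset L^1(\lambda)$.

**Remark 2.3.** Along $\gamma_{xy}$ a defining function of $\partial\Omega$ vanishes at both ends and has a bounded second derivative. Hence $\cos\vartheta_x,\cos\vartheta_y\le C|x-y|$, and $\lambda\le C|x-y|^{3-n}dS\,dS$. So the measures

$$d\mu_p:=|x-y|^{4-n-p}\,dS(x)\,dS(y) \tag{5}$$

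are admissible for every simple medium. For $n\le3$ so is the unweighted surface measure, which equals $\mu_p$ when $n=p=2$.

The operator $F$ is not weakly continuous (Remark 3.7), so the existence theorem of [11] does not apply with the weak topologies. We call $u_\alpha^\delta\in\mathcal D$ a *regularized solution* if

$$\mathcal T_\alpha(u_\alpha^\delta)\le\inf_{\mathcal D}\mathcal T_\alpha+\delta^p.$$

Such elements exist for $\delta>0$, and they include all exact minimizers.

**Definition 2.4.** *The* linearization error *and the* excess *of $u\in\mathcal D$ are*

$$G(u):=Au-F(u),\qquad E(u):=\mathcal R(u)-\mathcal R(u^\dagger)-\int_\Gamma(F(u)-v)\,d\lambda.$$

We have $G(u)\ge0$, because $\gamma_{xy}$ competes in the definition of $d_u(x,y)$. Put $\xi=(u^\dagger)^{n-1}$, the gradient of $\mathcal R$ at $u^\dagger$. By (S2), $\int_\Gamma Af\,d\lambda=\int_\Omega\xi f\,d\mathrm{vol}_{g_0}$. Hence

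$$E(u)=D_\xi(u,u^\dagger)+\|G(u)\|_{L^1(\lambda)}, \tag{6}$$

where $D_\xi$ is the Bregman distance. Throughout, $h:=u/u^\dagger-1$, extended by zero outside $\overline\Omega$. Since $h\ge-1$,

$$D_\xi(u,u^\dagger)=\frac1n\int_\Omega\big((1+h)^n-1-nh\big)\,d\mathrm{vol}_g\ge\frac{n-1}n\int_\Omega h^2\,d\mathrm{vol}_g. \tag{7}$$

Discarding the last term of (6) gives the classical volume comparison argument, see Croke [2]. All our improvements come from that term.

## 3 Coercivity of the Linearization Error

Put $H_s(t):=\min\{|t|,t^2/s\}$ for $s>0$, and $H_0(t):=|t|$.

**Theorem 3.1. (Coercivity)** *Let Assumption 2.1 hold. Let $K\subset\Omega$ be compact, $3/2<r\le2$ and $\varphi\in C^\infty(\overline\Omega)$. Then for all $u\in\mathcal D$ and $0\le s\le1$,*

$$\int_K|u-u^\dagger|^r\,dz\le C\Big(s^r+E(u)+\int_\Gamma H_s\big(F(u)-v+sA\varphi\big)\,d\lambda\Big). \tag{8}$$

*In particular,*

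$$\boxed{c\int_K|u-u^\dagger|^r\,dz\le\mathcal R(u)-\mathcal R(u^\dagger)+2\|F(u)-F(u^\dagger)\|_{L^1(\lambda)}.} \tag{9}$$

The proof takes four lemmas. The first turns the eikonal inequalities for all sources into one transport equation, in which $h$ does not depend on the direction.

**Lemma 3.2. (Transport Equation)** *On $S\Omega=\partial\Omega\times\Omega$ let $w(x,z):=d_u(x,z)-d(x,z)$. Then*

$$h=Xw+m,\qquad m\ge0,\qquad \int_{S\Omega}\big(h^2+m+m^2+|\nabla_zw|_g^2\big)\,d\Sigma\le CE(u). \tag{10}$$

*Proof.* The function $d_u$ is Lipschitz because $u$ is bounded. Put $f=d_u(x,\cdot)$. The increment of $f$ along a line segment is at most the integral of $u$ over it. We differentiate along lines in a countable dense set of directions and use Fubini's theorem. This gives $|\nabla f|_g\le1+h$ almost everywhere.

Define $m:=h-Xw=1+h-Xf$. Then $0\le m\le2(1+h)$, and

$$|\nabla_zw|_g^2=|\nabla f|_g^2-2Xf+1\le(1+h)^2-2(1+h-m)+1=h^2+2m.$$

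Also $m^2\le2m+2hm\le2m+2h^2+m^2/2$, so that $m^2\le4m+4h^2$.

The integral of $m$ along $\gamma_{xy}$ is $Ih(x,y)-w(x,y)=G(u)(x,y)$. Hence $\int m\,d\Sigma=\|G(u)\|_{L^1(\lambda)}$ by (S2). Now (6) and (7) give (10). □

Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $K$, and a compact neighbourhood $K'\subset\Omega$ of $\operatorname{supp}\zeta$. The frequency variable is $\eta$, and $\Lambda$ is the Fourier multiplier $|\eta|$. Let $\Pi_j$ be the multiplier $\psi_0(2^{-j}\eta)$, where $\psi_0$ is smooth and radial, equals $1$ for $|\eta|\le1$ and vanishes for $|\eta|\ge2$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

If a symbol $\sigma(z,\eta)$ vanishes for $z\notin K'$, then Fourier inversion in $z$ writes its operator as a superposition of modulated Fourier multipliers. Therefore

$$\|\mathrm{Op}(\sigma)\|_{L^2\to L^2}\le C\sup_\eta\|\sigma(\cdot,\eta)\|_{C^{n+1}}. \tag{11}$$

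An *amplitude* is a smooth real function $b(z,\theta,\tau)$ on $S\Omega\times\mathbb R$. It may depend on a length $\ell$, but each of its derivatives is bounded uniformly in $\ell$. We write $\gamma_{z,\theta}$ for the ray with initial data $(z,\theta)$, and $\|W\|_{(k)}$ for the norm of $L^2(\partial\Omega;H^k(\mathbb R^n))$. The second part of the next lemma is a form of the velocity averaging lemma of [8]; see [7] for variable coefficients.

**Lemma 3.3. (Averages over Short Rays)** *There are $\ell_0>0$ and a smooth positive function $a_0$ on $S\Omega$ such that the following holds for $0<\ell\le\ell_0$.*

1. *Let the amplitude $b$ be supported in $\{z\in K',\ |\tau|\le2\}$. Then*
$$Tf(z):=\ell\iint b(z,\theta,\tau)f(\gamma_{z,\theta}(\ell\tau))\,d\tau\,d\theta$$
*has a symbol $\sigma$ with $\|\sigma(\cdot,\eta)\|_{C^{n+1}}\le C|\eta|^{-1}$. If moreover $b(\cdot,\cdot,0)=\zeta a_0$, then*
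$$\big\|\sigma(\cdot,\eta)-\zeta|\eta|^{-1}\big\|_{C^{n+1}}\le C\ell^{-1}|\eta|^{-2}. \tag{12}$$

2. *Let the amplitude $b$ be supported in $\{z\in\operatorname{supp}\zeta,\ |\tau|\le1\}$, and put $\mathcal PW:=\int b(\cdot,\tau)\,W\circ\Phi_{\ell\tau}\,d\tau$. Then for $j\ge1$,*
$$\|\Delta_j\overline{\mathcal PW}\|_{L^2}\le C(2^j\ell)^{-1/2}\min\big\{\|W\|_{(0)},\,4^{-j}\|W\|_{(2)}\big\}. \tag{13}$$

*Proof.* We take $\ell_0$ so small that rays of length $3\ell_0$ from $K'$ stay in $\Omega$, and rays of length $\ell_0$ from $\operatorname{supp}\zeta$ stay in $K'$.

*Part 1.* Write $\gamma_{z,\theta}(t)-z=tY(z,\theta,t)$, where $Y$ is smooth and $Y(z,\theta,0)=\theta$. Then

$$\sigma(z,\eta)=\ell\iint b\,e^{i\ell\tau\,\eta\cdot Y(z,\theta,\ell\tau)}\,d\tau\,d\theta.$$

We substitute $\theta'=Y/|Y|\in S^{n-1}$ and $\tau'=\tau|Y|$, with the Euclidean norm. For $\ell=0$ this is a diffeomorphism. After decreasing $\ell_0$, it is a diffeomorphism of $\{|\tau|<3\}$ onto its image, and it depends smoothly on $z$ and on $\ell\in[0,\ell_0]$. We obtain

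$$\sigma(z,\eta)=\ell\int_{S^{n-1}}\hat b(z,\theta',\ell\eta\cdot\theta')\,dS(\theta'),\qquad \hat b(z,\theta',t):=\int\tilde b(z,\theta',\tau')e^{it\tau'}d\tau'.$$

Here $\tilde b$ is bounded in $C_c^\infty$, so $\hat b$ and its derivatives decay rapidly in $t$, uniformly in $\ell$. At $\tau=0$ the Jacobian matrix of the substitution is block triangular. Hence $\tilde b(z,\theta/|\theta|,0)=j_0(z,\theta)b(z,\theta,0)$ with a smooth positive $j_0$ that does not depend on $\ell$.

Let $L=\ell|\eta|$. For $L\le1$ both assertions follow from $\|\sigma(\cdot,\eta)\|_{C^{n+1}}\le C\ell$. For $L>1$ write $\theta'=(t/L)\eta/|\eta|+\sqrt{1-t^2/L^2}\,\theta''$ with a unit vector $\theta''\perp\eta$. The region $|t|>L/2$ contributes $O(\ell L^{-2})$. Elsewhere $\theta'=\theta''+O(|t|/L)$ and $dS(\theta')=L^{-1}(1+O(|t|/L))\,dt\,dS(\theta'')$. Integration in $t$ gives

$$\sigma(z,\eta)=\frac{2\pi}{|\eta|}\int_{\theta''\perp\eta}\tilde b(z,\theta'',0)\,dS(\theta'')+O\Big(\frac1{L|\eta|}\Big).$$

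The same computation applies to the $z$-derivatives. Both assertions follow, with $a_0=(2\pi|S^{n-2}|j_0)^{-1}$.

*Part 2.* Let $f=\Delta_j\psi$ with real $\psi\in L^2$, and put $b_\tau=b(\cdot,\tau)/\nu$. By invariance of $\Sigma$,

$$\int\overline{\mathcal PW}f\,dz=\int WZ\,d\Sigma,\qquad Z:=\int(b_\tau f)\circ\Phi_{-\ell\tau}\,d\tau.$$

The function $Z$ is supported over $K'$, where $\Sigma$ is comparable to $dS(x)\,dz$. Again by invariance, $\int Z^2d\Sigma=\ell^{-1}\int f\,Tf\,dz$, where $T$ is as in Part 1 with the amplitude

$$\nu\int b_{\tau'+\tau}\,(b_{\tau'}\circ\Phi_{\ell\tau})\,d\tau'.$$

The spectrum of $f$ lies in $\{|\eta|\ge2^{j-1}\}$. So Part 1 and (11) give $\int Z^2d\Sigma\le C(2^j\ell)^{-1}\|\psi\|_{L^2}^2$. This proves the first bound in (13).

In the coordinates $(x,z)$ the fibre mean is an integral over $x\in\partial\Omega$ with a smooth weight, and the flow leaves $x$ fixed. By the chain rule, each second derivative of $\overline{\mathcal PW}$ is a finite sum of terms $\overline{\mathcal P'W'}$. Here $\mathcal P'$ is of the same type as $\mathcal P$, and $W'$ is a $z$-derivative of $W$ of order at most two. Applying the first bound to these terms gives the second. □

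**Lemma 3.4. (High Frequencies)** *Let $1<q\le2$. For every integer $J\ge0$ we can write $(1-\Pi_J)(\zeta h)=h_1+h_2$ with*

$$\|h_1\|_{L^2}^2\le C2^{-J}E(u),\qquad \|h_2\|_{L^q}^q\le C2^{qJ}E(u), \tag{14}$$

*where $C$ does not depend on $J$.*

*Proof.* Choose an even $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$, and put $a=\zeta a_0$. For $j>J$ let $\ell_j=2^{J-j}\ell_0$ and

$$\mathcal P_jW=a\int\kappa(\tau)\,W\circ\Phi_{\ell_j\tau}\,d\tau,\qquad \mathcal P_j'W=a\int\kappa'(\tau)\,W\circ\Phi_{\ell_j\tau}\,d\tau.$$

Integration by parts in (10) gives $\ell_j\mathcal P_jh=-\mathcal P_j'w+\ell_j\mathcal P_jm$. Hence

$$\sum_j\Lambda\Delta_j\,\ell_j\overline{\mathcal P_jh}=-\sum_j\Lambda\Delta_j\overline{\mathcal P_j'w}+\sum_j\Lambda\Delta_j\,\ell_j\overline{\mathcal P_jm}. \tag{15}$$

The sums run over $J<j\le J'$, and all bounds below are uniform in $J'$. Fix $\zeta_1\in C_c^\infty(\Omega)$ with $\zeta_1=1$ on $K'$.

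*The left-hand side.* The adjoint of $h\mapsto\ell_j\overline{\mathcal P_jh}$ in $L^2(dz)$ is an operator $T_j$ as in Lemma 3.3. Its amplitude is $\kappa(\tau)\,\nu\cdot(a/\nu)\circ\Phi_{\ell_j\tau}$, which equals $\zeta a_0$ at $\tau=0$. By (12), the symbol of $\sum_j(T_j\Lambda-\zeta)\Delta_j$ is $O(2^{-J})$ in $C^{n+1}$, uniformly in $\eta$. By (11) and duality, the left-hand side of (15) differs from $(\Pi_{J'}-\Pi_J)(\zeta h)$ by a function whose $L^2$ norm is at most $C2^{-J}\|h\|_{L^2}\le C2^{-J}E(u)^{1/2}$.

*The term containing $w$.* Since $\int\kappa'=0$, we may subtract from $w$ any function of $x$. We subtract the mean of $w(x,\cdot)$ over a smooth connected domain $\Omega'$ with $\operatorname{supp}\zeta_1\subset\Omega'\Subset\Omega$, multiply by $\zeta_1$, and call the result $W$. Then $\mathcal P_j'w=\mathcal P_j'W$. Poincaré's inequality and (10) give $\|W\|_{(1)}^2\le CE(u)$.

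Let $W_i=\Delta_iW$, with $\Delta_i$ acting on $z$. Since $2^j\ell_j=2^J\ell_0$, (13) yields

$$\|\Lambda\Delta_j\overline{\mathcal P_j'W_i}\|_{L^2}\le C2^{-J/2}\,2^{-|i-j|}\,2^i\|W_i\|_{(0)}.$$

By almost orthogonality in $j$ and Young's inequality for sequences,

$$\Big\|\sum_j\Lambda\Delta_j\overline{\mathcal P_j'W}\Big\|_{L^2}^2\le C2^{-J}\sum_i4^i\|W_i\|_{(0)}^2\le C2^{-J}E(u).$$

*The term containing $m$.* Put $M_x=\zeta_1m(x,\cdot)$ and $\tilde\Delta_j=2^{-j}\Lambda\Delta_j$. Let $\mathcal P_j^x$ be the action of $\mathcal P_j$ on functions of $z$ for fixed $x$, multiplied by the weight of the fibre mean. The last term of (15) equals

$$2^J\ell_0\int_{\partial\Omega}S^xM_x\,dS(x),\qquad S^x:=\sum_j\tilde\Delta_j\mathcal P_j^x.$$

We claim that $S^x$ is bounded on $L^q(\mathbb R^n)$, uniformly in $x$, $J$ and $J'$. Write $S^x=\sum_{i\in\mathbb Z}S_i^x$ with $S_i^x=\sum_j\tilde\Delta_j\mathcal P_j^x\Delta_{j+i}$, where $\Delta_k=0$ for $k<0$.

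Each $\mathcal P_j^x$ is an average of compositions with diffeomorphisms, multiplied by cutoffs, all with uniform smooth bounds. So it is uniformly bounded on $H^1$ and on $H^{-1}$. This gives $\|\tilde\Delta_j\mathcal P_j^x\Delta_{j+i}\|_{L^2\to L^2}\le C2^{-|i|}$. By almost orthogonality, $\|S_i^x\|_{L^2\to L^2}\le C2^{-|i|}$.

Next let $1<q_0<q$. The function $\mathcal P_j^xf$ is supported in $K'$. It is dominated by a constant times the one-dimensional Hardy–Littlewood maximal function of $f1_{K'}$ along the rays from $x$. On $K'$ the Jacobian of polar coordinates at $x$ is bounded above and below, uniformly in $x$. The Littlewood–Paley inequalities, and the Fefferman–Stein vector-valued maximal inequality on each ray [20], therefore give

$$\|S_i^xf\|_{L^{q_0}}\le C\Big\|\Big(\sum_j|\mathcal P_j^x\Delta_{j+i}f|^2\Big)^{1/2}\Big\|_{L^{q_0}}\le C\Big\|\Big(\sum_j|\Delta_{j+i}f|^2\Big)^{1/2}\Big\|_{L^{q_0}}\le C\|f\|_{L^{q_0}}.$$

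By interpolation, the norms of $S_i^x$ on $L^q$ decay geometrically in $|i|$. This proves the claim. Since $m^q\le m+m^2$, the last term of (15) has $L^q$ norm at most $C2^JE(u)^{1/q}$.

We have decomposed $(\Pi_{J'}-\Pi_J)(\zeta h)$ with the bounds (14). Weak limits along a sequence $J'\to\infty$ give $h_1$ and $h_2$. □

**Lemma 3.5. (Low Frequencies)** *There is a linear operator $B$ from $L^1(\lambda)$ to compactly supported distributions such that $BIf=\zeta f$ for all bounded Borel functions $f$ on $\overline\Omega$, and*

$$\|\Pi_JBe\|_{L^1}\le C2^J\|e\|_{L^1(\lambda)},\qquad \|\Pi_JBe\|_{L^2}^2\le C2^J\|e\|_{L^2(\lambda)}^2\qquad(J\ge0). \tag{16}$$

*Proof.* We use the device of inverting the normal operator on a closed manifold, cf. [17, Chapter 8]. Embed $\overline\Omega_1$ in a large torus and extend $g$ to it. Let $I_1$ be the ray transform of $\Omega_1$, and let $\chi\in C_c^\infty(\Omega_1)$ equal $1$ near $\overline\Omega$. With the Laplace–Beltrami operator $\Delta_g$, put

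$$P:=\chi I_1^*I_1\chi+(1-\chi)(1-\Delta_g)^{-1/2}(1-\chi).$$

By (S3), $P$ is self-adjoint and elliptic of order $-1$. If $Pf=0$, then $f$ is smooth, and $\langle Pf,f\rangle=0$ gives $I_1(\chi f)=0$ and $(1-\chi)f=0$. So $f=0$ by (S3). Hence $P$ has an inverse, which is a pseudodifferential operator of order one.

A function $e$ on $\Gamma$ defines a function $\tilde e$ on the rays of $\Omega_1$, equal to zero on those that miss $\Omega$. By invariance of $\Sigma$, this preserves the $L^1$ and $L^2$ norms. Put $Q=\zeta P^{-1}\chi$ and $Be=QI_1^*\tilde e$. If $e=If$, then $\chi I_1^*\tilde e=Pf$, so $Be=\zeta f$.

Since $Q$ has order one, the kernel of $\Delta_jQ$ is bounded by $C2^{j(n+1)}(1+2^j|z-z'|)^{-n-1}$, see [20, Chapter VI]. Thus $\|\Pi_JQ\|_{L^1\to L^1}\le C2^J$. By (S2), $I_1^*$ is bounded between the $L^1$ spaces, and the first estimate follows.

For $f$ supported in a fixed compact subset of $\Omega_1$ we have

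$$\|I_1f\|_{L^2}^2=\langle I_1^*I_1f,f\rangle\le C\|f\|_{H^{-1/2}}^2. \tag{17}$$

By duality $I_1^*$ maps $L^2$ into $H^{1/2}_{\rm loc}(\Omega_1)$. So $B$ maps $L^2(\lambda)$ into $H^{-1/2}$, which gives the second estimate. □

*Proof of Theorem 3.1.* Put $e=F(u)-v+sA\varphi$, $\mathcal H=\int H_s(e)\,d\lambda$ and $E=E(u)$. Split $e=e'+e''$ with $e'=e1_{\{|e|>s\}}$. Then $\|e'\|_{L^1(\lambda)}\le\mathcal H$ and $\|e''\|_{L^2(\lambda)}^2\le s\mathcal H$.

Choose $1<q<2r/3$. Since $Ih=F(u)-v+G(u)$, Lemmas 3.4 and 3.5 give, for every $J\ge0$,

$$\zeta h=-s\Pi_J(\zeta\varphi/u^\dagger)+\Pi_JB\big(e'+G(u)\big)+\Pi_JBe''+h_1+h_2.$$

The first term is bounded pointwise by $C_0s/5$ for some $C_0\ge1$.

Let $C_0s<t\le1$, and choose $J$ with $2^J\le t^{-1/2}<2^{J+1}$. Chebyshev's inequality, applied to the other four terms, gives

$$\big|\{|\zeta h|>t\}\big|\le C\Big(\frac{2^J(\mathcal H+E)}t+\frac{2^Js\mathcal H}{t^2}+\frac{2^{-J}E}{t^2}+\frac{2^{qJ}E}{t^q}\Big)\le C\,t^{-3q/2}(E+\mathcal H).$$

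For $t\le C_0s$ we bound the measure by $|\Omega|$. We multiply by $rt^{r-1}$ and integrate over $0<t<1$. Since $r>3q/2$,

$$\int\min\{|\zeta h|,1\}^r\,dz\le C(s^r+E+\mathcal H).$$

Where $|\zeta h|>1$ we use $|\zeta h|^r\le|\zeta h|^2$ and (7). This proves (8). Taking $s=0$ and using the definition of $E(u)$ gives (9). □

If $u$ creates no shortcuts, the estimate holds up to the boundary.

**Corollary 3.6. (Stability of Volume Comparison)** *Let Assumption 2.1 hold and let $3/2<r\le2$. If $u\in\mathcal D$ satisfies $F(u)\ge F(u^\dagger)$ on $\Gamma$, then*

$$\mathrm{vol}(u^2g_0)-\mathrm{vol}(g)\ge c\int_\Omega|u-u^\dagger|^r\,dz. \tag{18}$$

*Proof.* Extend $g_0$ and $u^\dagger$ so that $g$ is simple on $\overline\Omega_1$, and put $u=u^\dagger$ on $\overline\Omega_1\setminus\Omega$. Let $\gamma$ be a Lipschitz curve between points $x,y\in\partial\Omega_1$, and let $f(t)=d(x,\gamma(t))$.

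On each component of $\gamma^{-1}(\Omega)$, the increment of $f$ is at most the integral of $u$ along the corresponding arc, by hypothesis. Almost everywhere on the complement, $f'\le u|\dot\gamma|_{g_0}$. Hence the integral of $u$ along $\gamma$ is at least $d(x,y)$.

So the hypothesis also holds for $\Omega_1$. For that domain we therefore have $E(u)+\|F(u)-v\|_{L^1(\lambda)}=\mathcal R(u)-\mathcal R(u^\dagger)$. Apply (8) in $\Omega_1$ with $s=0$ and $K=\overline\Omega$. □

Every simple manifold is diffeomorphic to a closed ball, so (18) applies to all of them.

**Remark 3.7.** Let $u_k=u^\dagger(1+\varepsilon\cos kz_1)$ with $\varepsilon>0$ small and fixed. Then $u_k\rightharpoonup u^\dagger$ and $D_\xi(u_k,u^\dagger)\le C\varepsilon^2$. By (17), $A(u_k-u^\dagger)\to0$ in $L^2(\lambda)$. So (6) and (8), with $3/2<r<2$, give

$$\liminf_{k\to\infty}\|G(u_k)\|_{L^1(\lambda)}\ge c\,\varepsilon^r.$$

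As $G(u_k)\ge0$, the operator $F$ is not weakly continuous. Moreover, the linearization error is not bounded by any multiple of the Bregman distance, even for $u$ uniformly close to $u^\dagger$. Thus the nonlinearity condition (16) of [11] fails for the linearization $A$.

## 4 The Convergence Rates Results

**Theorem 4.1. (Rates without Source Condition)** *Let Assumptions 2.1 and 2.2 hold. For $p>1$ choose $\alpha\asymp\delta^{p-1}$. For $p=1$ fix $0<\alpha\le1/(2\beta)$. Then, for compact $K\subset\Omega$ and $3/2<r\le2$, all regularized solutions satisfy*

$$\|u_\alpha^\delta-u^\dagger\|_{L^r(K)}=O(\delta^{1/r}),\qquad \|F(u_\alpha^\delta)-v^\delta\|_V=O(\delta).$$

*In particular, $\|u_\alpha^\delta-u^\dagger\|_{L^{3/2}(K)}=O(\delta^{2/3-\epsilon})$ for every $\epsilon>0$.*

*Proof.* We argue as in [11]. Let $u=u_\alpha^\delta$ and $t=\|F(u)-v^\delta\|_V$. Comparison with $u^\dagger$ gives $t^p+\alpha(\mathcal R(u)-\mathcal R(u^\dagger))\le2\delta^p$. Hence

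$$t^p+\alpha E(u)\le2\delta^p+\alpha\beta(t+\delta).$$

We have $\alpha\beta t\le t^p/2+C\delta^p$, directly for $p=1$ and by Young's inequality for $p>1$. So $t\le C\delta$ and $E(u)\le C\delta$. Now apply (8) with $s=0$. □

For faster rates we use the analogue of the classical condition $\xi\in\operatorname{Range}(A^*A)$.

**Assumption 4.2.** *We have $1<p\le2$, and there is $\varphi\in C^\infty(\overline\Omega)$ with $A\varphi\ge0$ and*

$$d\lambda=(A\varphi)^{p-1}d\mu.$$

**Remark 4.3.** Section 5 verifies this assumption for radial media and the fixed measure (5). It also holds for every simple medium if $d\mu=v^{1-p}d\lambda$, with $\varphi=u^\dagger$. That weight, however, depends on the exact solution.

**Theorem 4.4. (Rates beyond Saturation)** *Let Assumptions 2.1, 2.2 and 4.2 hold, and write $\alpha=ps^{p-1}$. Then, for compact $K\subset\Omega$, $3/2<r\le2$ and small $s$, all regularized solutions satisfy*

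$$\|u_\alpha^\delta-u^\dagger\|_{L^r(K)}^r\le C\big(s^r+s^{1-p}\delta^p\big). \tag{19}$$

*The choice $s\asymp\delta^{2p/(2p+1)}$ gives, for every $\epsilon>0$,*

$$\boxed{\|u_\alpha^\delta-u^\dagger\|_{L^{3/2}(K)}=O\big(\delta^{\frac{2p}{2p+1}-\epsilon}\big).}$$

*For $p=2$ this is the rate $O(\delta^{4/5-\epsilon})$, with $\alpha\asymp\delta^{4/5}$.*

*Proof.* Let $\tilde u=u^\dagger-s\varphi$, which is positive for small $s$. We first show that

$$0\le G(\tilde u)\le Cs^2\ \text{ on }\Gamma,\qquad E(\tilde u)\le Cs^2. \tag{20}$$

For $x\in\partial\Omega$ put

$$\psi(z)=d(x,z)\int_0^1(\varphi/u^\dagger)\big(\exp_x(t\exp_x^{-1}z)\big)\,dt.$$

This function is smooth away from $x$, its gradient is bounded uniformly in $x$, and $X\psi=\varphi/u^\dagger$. So $f=d(x,\cdot)-s\psi$ satisfies $|\nabla f|_g^2=1-2s\varphi/u^\dagger+O(s^2)$, and hence $|\nabla f|_g\le(1+Cs^2)\tilde u/u^\dagger$. Integration along arbitrary curves from $x$ to $y$ gives

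$$A\tilde u(x,y)=f(y)-f(x)\le(1+Cs^2)F(\tilde u)(x,y).$$

This proves the first part of (20). The second follows from (6) and (7).

Put $y_0=sA\varphi$, so that $0\le y_0\le Cs$ and $\alpha\,d\lambda=py_0^{p-1}d\mu$. Define

$$\Psi(t):=|y_0+t|^p-y_0^p-py_0^{p-1}t,\qquad t_u:=v^\delta-F(u)-y_0.$$

By the definition of the excess,

$$\mathcal T_\alpha(u)=\int_\Gamma\Psi(t_u)\,d\mu+\alpha E(u)+\text{const}, \tag{21}$$

with a constant that does not depend on $u$. Taylor's formula gives $\Psi(t)\ge c\,t^2(y_0+|t|)^{p-2}$, and the derivative of $|\cdot|^p$ is Hölder continuous of order $p-1$. Therefore

$$c\,s^{p-1}H_s(t)\le\Psi(t)\le C|t|^p.$$

Let $u=u_\alpha^\delta$. We compare it with $\tilde u$ in (21), noting that $t_{\tilde u}=v^\delta-v+G(\tilde u)$. By (20) and $\lambda\le C\mu$,

$$\int_\Gamma H_s(t_u)\,d\lambda+E(u)\le Cs^{1-p}\big(\delta^p+s^{2p}+s^{p+1}\big)\le C\big(s^{1-p}\delta^p+s^2\big).$$

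Finally, $F(u)-v+sA\varphi=(v^\delta-v)-t_u$. We have $H_s(t+t')\le4H_s(t)+4H_s(t')$ and $H_s(t)\le s^{1-p}|t|^p$. So (8) gives (19).

For the stated choice of $s$, the right-hand side of (19) is $O(s^{3/2})$. It remains to take $r$ close to $3/2$. □

**Remark 4.5.** We relate these results to earlier work.

1. The identity (6) implies the variational inequality of [11] with $\beta_1=0$, and so the case $r=2$ of Theorem 4.1. The case $r=2$ of Theorem 4.4 corresponds to the enhanced rates of [16, 9], whose comparison argument we have followed. The new content is the range $r<2$.

2. The closest precedent for a rate beyond $\delta^{2/3}$ is due to Grasmair [10]. He obtained $O(\delta)$ for a nowhere differentiable operator related to image segmentation, whose data term behaves like an $\ell^1$ penalty. Here $F$ has the linearization $A$ in smooth directions, by (20), and Section 6 measures exactly the gain over it. Variational inequalities exist under weak continuity assumptions, though without an explicit rate [6]. They have been verified with logarithmic rates for inverse scattering [12].

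3. Stability estimates of Mukhometov type [15, 21] require both media to be simple and involve a derivative of the data. The conditional Hölder estimates of [19] require bounds on many derivatives of both media. Neither applies to regularized solutions of (2). Methods that impose such bounds can converge faster. Our results concern the functional (2), which contains no derivatives.

4. Berryman [1] used the sign of $G$ in tomography. Quadratic remainders such as (7) are known for conformal systolic inequalities [13]. That a weak random inhomogeneity accelerates fronts by more than the square of its amplitude was predicted in [14]. Splitting a transport equation into parts with different integrability, and then interpolating, is the method of [3]. We know of no earlier estimate of the form (9) or (18) with $r<2$.

## 5 First Example: Radial Media

In this section and the next, $\Omega$ is the unit ball, $g_0$ is Euclidean, and $\mu=\mu_p$ is given by (5).

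**Proposition 5.1.** *Let $1<p\le2$, and let $u^\dagger$ be radial and satisfy Assumption 2.1. Then Assumption 4.2 holds. Hence Theorem 4.4 applies, with no symmetry imposed on the noise or on the regularized solutions.*

*Proof.* Write $\rho=|z|$. The function $N(\rho)=\rho\,u^\dagger(\rho)$ extends to a smooth odd function. We have $N'>0$: an interior zero of $N'$ would give a closed geodesic, and $N'(1)>0$ by strict convexity.

Put $t=1-N(\rho)^2/N(1)^2$, which is a smooth function of $z$. Consider a ray with $b=\cos\vartheta_x$, and let $\Theta$ be the angle that it subtends at the centre. Along the ray, $N$ times the sine of the angle with the radial direction is constant. For radial $\varphi$ this gives

$$A\varphi=\int_0^{b^2}\frac{N(1)\varphi}{N'}\,\frac{dt}{\sqrt{b^2-t}},\qquad \Theta=\sqrt{1-b^2}\int_0^{b^2}\frac{N(1)^2}{\rho NN'}\,\frac{dt}{\sqrt{b^2-t}}. \tag{22}$$

So near $b=0$ the quotient $\Theta/b$ is a smooth positive function of $b^2$.

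Both $\lambda$ and $\mu$ are invariant under orthogonal maps. Up to constant factors, their densities in the variable $b$ are

$$b(1-b^2)^{(n-3)/2}\qquad\text{and}\qquad \big(\sin\tfrac\Theta2\big)^{4-n-p}(\sin\Theta)^{n-2}\,\Theta'(b).$$

Hence $d\lambda/d\mu=\big(b\,\omega_0(b^2)\big)^{p-1}$, where $\omega_0$ is smooth and positive near $0$. For $b>0$, (4) shows that $d\lambda/d\mu$ is a smooth positive function of the initial direction. It is invariant under the orthogonal maps that fix the normal. So $\omega_0$ is smooth and positive on all of $[0,1]$.

By (22), the equation $A\varphi=b\,\omega_0(b^2)$ is Abel's equation. Its solution

$$\varphi=\frac{N'}{\pi N(1)}\,\frac d{dt}\Big(t\int_0^1\sqrt{\frac\tau{1-\tau}}\;\omega_0(t\tau)\,d\tau\Big)$$

is smooth on $\overline\Omega$. □

Thin concentric layers show that the threshold $3/2$ is the right one.

**Proposition 5.2.** *Let $u^\dagger=1$ and $K=\{|z|\le1/2\}$. For small $\varepsilon>0$ there is a smooth positive $u$ with*

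$$F(u)\ge v,\qquad \|F(u)-v\|_{L^1(\lambda)}\le\mathcal R(u)-\mathcal R(1)\le C\varepsilon^{3/2},\qquad \|u-1\|_{L^1(K)}\ge c\varepsilon.$$

*Thus (9) and (18) fail for $1\le r<3/2$.*

*Proof.* Fix a nonzero $\chi_0\in C_c^\infty(0,1/2)$ with $0\le\chi_0\le1$. Put $\chi(\rho)=\chi_0(\rho)\cos(\rho/\varepsilon)$ and $u_0=\sqrt{1+\varepsilon\chi(|z|)}$. The integral of $\chi$ over any interval is $O(\varepsilon)$.

Let $\gamma$ join boundary points $x,y$ that subtend the angle $\Theta\le\pi$, and let $\rho_0=\min_\gamma|z|$. Put $a=(1-\varepsilon)\rho_0$ and $q(\rho)=1-a^2/\rho^2$. On $(\rho_0,1]$ we have $q\ge\max\{\varepsilon,\rho-a\}$. By the Cauchy–Schwarz inequality,

$$u_0|dz|\ge a\,\big|d(z/|z|)\big|+\sqrt{q+\varepsilon\chi}\,|d\rho|$$

along $\gamma$, where the first term is omitted if $a=0$. The curve crosses $[\rho_0,1]$ twice. Using $\sqrt{1+t}\ge1+t/2-t^2/2$ for $t\ge-1$, we get

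$$\int_\gamma u_0|dz|\ge a\Theta+\int_{\rho_0}^1\Big(2\sqrt q+\frac{\varepsilon\chi}{\sqrt q}-\frac{\varepsilon^2}{q^{3/2}}\Big)d\rho.$$

The second term of the integrand contributes $O(\varepsilon^{3/2})$, because $q^{-1/2}$ is monotone and at most $\varepsilon^{-1/2}$. So does the third, by the lower bound for $q$. Also $\int_a^{\rho_0}\sqrt q\,d\rho=O(\varepsilon^{3/2})$. The function

$$a\Theta+2\int_a^1\sqrt q\,d\rho=a\Theta+2\sqrt{1-a^2}-2a\arccos a$$

is convex in $a$ and has the minimum $2\sin(\Theta/2)=|x-y|$. Hence $\int_\gamma u_0|dz|\ge|x-y|-C_1\varepsilon^{3/2}$.

If $\gamma$ meets $K$, then $\int_\gamma u_0|dz|\ge1$. Otherwise $u_0=1$ on $\gamma$. So $u=(1+C_1\varepsilon^{3/2})u_0$ satisfies $F(u)\ge v$.

Since $\mathcal R(u_0)=\mathcal R(1)+O(\varepsilon^2)$, we have $\mathcal R(u)-\mathcal R(1)\le C\varepsilon^{3/2}$. The bound for $F(u)-v$ is the inequality $E(u)\ge0$. The last assertion follows from $u-1=\varepsilon\chi/2+O(\varepsilon^{3/2})$. □

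## 6 Second Example: The Homogeneous Ball and Its Linearization

Let $u^\dagger=1$. Then $v=|x-y|$, and $A$ is the Euclidean X-ray transform. The linearization of $F$ at $u^\dagger$ is $v+A(u-u^\dagger)=Au$. By (4),

$$d\lambda=c_*v^{p-1}d\mu,\qquad c_*=\frac1{4|S^{n-1}|}.$$

For $p=1$ we have $\beta=c_*$. Put $\delta_*=\delta$ if $p>1$, and $\delta_*=\delta/|\log\delta|$ if $p=1$.

**Theorem 6.1. (Exact Exponents)** *Let $K\subset\Omega$ be compact with nonempty interior. There are $c,\delta_0>0$ such that the following holds for all $0<\delta<\delta_0$ and all $\alpha>0$, where $\alpha\le1/(2\beta)$ if $p=1$.*

1. *For some $v^\delta$ with $\|v^\delta-v\|_V\le\delta$, the functional (2) has a minimizer $u$, unique up to null sets, and*
$$\|u-u^\dagger\|_{L^1(K)}\ge c\,\delta_*^{2p/(2p+1)}.$$

2. *If $F$ is replaced by $A$ in (2), the same is true with the larger lower bound*
$$\|u-u^\dagger\|_{L^1(K)}\ge c\,\delta_*^{p/(p+1)}.$$

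*Proof.* Let $\mathcal F$ be $F$ or $A$. For $(x,y)\in\Gamma$ and large $k$ put

$$L=|x-y|,\qquad \theta=(y-x)/L,\qquad \sigma_k=\min\{1,(k|\theta_1|)^{-1}\}\ge1/k.$$

Under $\mu$ the direction $\theta$ is uniformly distributed. So $\|\sigma_k\|_V\le Ck^{-1/p}$ for $p>1$, and $\|\sigma_k\|_V\le Ck^{-1}\log k$ for $p=1$.

**Step 1: Reduction.** Suppose that for some $0<\varepsilon\le1/2$ we have a positive $U\in\mathcal D$ and a function $\varrho$ on $\Gamma$, $|\varrho|\le1/2$, with the following properties:

- (a) For all $u\in\mathcal D$,
$$\mathcal R(u)-\mathcal R(U)-\int_\Gamma\big(\mathcal F(u)-\mathcal F(U)\big)(1+\varrho)\,d\lambda\ge c\|u-U\|_{L^2}^2.$$
- (b) $|\mathcal F(U)-v|\le C\varepsilon\sigma_k$ and $|\varrho|\le C\sigma_k$.
- (c) The distance in $L^1(K)$ from $U$ to the constants is at least $c\varepsilon$.

By homogeneity, (a) also holds for $\tau U$, $\tau>0$, with the weight $\tau^{n-1}(1+\varrho)$ and another positive constant.

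For $p>1$ define $\tau\in(0,1)$ by $\alpha c_*\tau^{n-1}=p(1-\tau)^{p-1}$, and put

$$v^\delta=\tau\mathcal F(U)+y_0,\qquad y_0=(1-\tau)\,v\,(1+\varrho)^{1/(p-1)}.$$

Then $py_0^{p-1}d\mu=\alpha\tau^{n-1}(1+\varrho)\,d\lambda$. By (a) and the inequality $|y|^p\ge y_0^p+py_0^{p-1}(y-y_0)$, the function $\tau U$ is the minimizer for these data, and it is unique up to null sets.

The pair $U=1$, $\varrho=0$ satisfies (a). So the minimizer for exact data is the constant $\tau$. If $1-\tau\ge\varepsilon$, exact data already give an error of at least $c\varepsilon$. Otherwise (b) gives $|v^\delta-v|\le C\varepsilon\sigma_k$, and (c) gives $\|\tau U-1\|_{L^1(K)}\ge c\varepsilon$.

For $p=1$ take $v^\delta=\mathcal F(U)$. Since $\alpha(1+\varrho)\lambda\le\mu$, property (a) shows that $U$ is the minimizer, again unique up to null sets.

In all cases, noise of norm at most $C\varepsilon\|\sigma_k\|_V$ causes an error of at least $c\varepsilon$. It therefore suffices to achieve (a)–(c) with $\varepsilon\asymp k^{-2}$ for $F$, and with $\varepsilon=k^{-1}$ for $A$. We then take for $k$ a large multiple of $\delta_*^{-p/(2p+1)}$ or of $\delta_*^{-p/(p+1)}$, respectively.

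**Step 2: The operator $F$.** Let

$$U^2=1+\varepsilon\cos kz_1,\qquad \varepsilon=c_0k^{-2},$$

where $c_0>0$ is small and depends only on $n$. Property (c) is clear for large $k$. The rays of $U$ solve

$$\dot z=P,\qquad \dot P=-\tfrac12\varepsilon k\sin(kz_1)\,e_1,\qquad |P|=U,\qquad 0\le t\le T.$$

Since $|\dot P|\le c_0/k$, they leave the ball at a time $T\le3$. Since $\|U-1\|_{C^2}\le Cc_0$, the boundary is strictly convex and the curvature is too small for conjugate points. So $U$ is simple. Define $\varrho$ by writing its measure (4) as $(1+\varrho)\lambda$. Then (a) follows from (6) and (7), with $U$ in place of $u^\dagger$.

It remains to prove (b). On the ray from $x$ to $y$ the mean of $P$ is $L\theta/T$. Hence

$$T=L\big(1+O(c_0/k)\big),\qquad P/|P|=\theta+O(c_0L/k).$$

The chord meets both normals with cosine $L/2$. So $\cos\vartheta_x$ and $\cos\vartheta_y$ equal $\frac L2(1+O(c_0/k))$. We claim that for $0\le t\le T$,

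$$\int_0^t\cos(kz_1)\,dt'=O(\sigma_k),\qquad |P(t)-P(0)|\le Cc_0\sigma_k/k. \tag{23}$$

This is clear if $k|\theta_1|\le1$. Otherwise $P_1$ has constant sign and $|P_1|\ge|\theta_1|/2$. The first estimate then follows by integrating $\cos(kz_1)=(kP_1)^{-1}\frac d{dt}\sin(kz_1)$ by parts. The second follows because $P_1^2-\varepsilon\cos kz_1$ and $P_2,\dots,P_n$ are constant.

By (23), the Euclidean length of the ray is $L+O(c_0^2\sigma_k^2/k^2)=L+O(\varepsilon\sigma_k)$. The travel time differs from this length by

$$\int_0^T(U^2-U)\,dt=\frac\varepsilon2\int_0^T\cos(kz_1)\,dt+O(\varepsilon^2)=O(\varepsilon\sigma_k).$$

This is the first part of (b).

For fixed $T$, the matrix $M=\partial z(T)/\partial P(0)$ equals $\operatorname{diag}(Y(T),T,\dots,T)$, where

$$\ddot Y=-\tfrac{c_0}2\cos(kz_1)Y,\qquad Y(0)=0,\qquad \dot Y(0)=1.$$

Integration by parts and (23) give

$$Y(T)-T=-\frac{c_0}2\int_0^T(T-t)Y(t)\cos(kz_1)\,dt=O(c_0\sigma_kT).$$

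So $M=T(\mathrm{Id}+O(c_0\sigma_k))$. Let $\theta_0$ be the initial direction, and let $f_1,\dots,f_{n-1}$ be an orthonormal basis of $\theta_0^\perp$. The exit map $\theta_0\mapsto y$ satisfies

$$\cos\vartheta_y\,dS(y)=U(x)^{n-1}\Big|\det\Big(\frac{P(T)}{|P(T)|},Mf_1,\dots,Mf_{n-1}\Big)\Big|\,dS(\theta_0)=L^{n-1}\big(1+O(c_0\sigma_k)\big)\,dS(\theta_0).$$

Inserting this in the first expression of (4) gives $\varrho=O(c_0\sigma_k)$. This completes (b), and $|\varrho|\le1/2$ for small $c_0$.

**Step 3: The operator $A$.** Let $\varepsilon=1/k$ and

$$\varrho(x,y)=\tfrac12\,1_{\{k|\theta_1|\le1\}}\cos\big(k(x_1+y_1)/2\big).$$

Then $|\varrho|\le\sigma_k/2$. The chord through $z$ with direction $\theta$ has the midpoint $z-(z\cdot\theta)\theta$. So the mean of $\varrho$ over the chords through $z$ is

$$\overline\varrho(z)=k^{-1}\operatorname{Re}\big(e^{ikz_1}a_k(z)\big),\qquad a_k(z)=\frac k2\int_{k|\theta_1|\le1}e^{-ik\theta_1\,z\cdot\theta}\,d\theta.$$

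The functions $a_k$ are bounded in $C^1(\overline\Omega)$. Moreover $\operatorname{Re}a_k\ge c$, because the phase has modulus at most $1$.

Define $U$ by $U^{n-1}=1+\overline\varrho$. By (S2), $\int_\Gamma Af\,(1+\varrho)\,d\lambda=\int_\Omega U^{n-1}f\,dz$. So the left-hand side of (a) is the Bregman distance from $u$ to $U$, and (a) follows from (7).

We have $U-1=\overline\varrho/(n-1)+O(k^{-2})$, which gives (c) for large $k$. Integration by parts along each chord gives $|A\overline\varrho|\le C\sigma_k/k$. Since $k^{-2}\le\sigma_k/k$, property (b) follows. □

Together with Theorems 4.1 and 4.4, this determines the optimal worst-case exponent of the method (2) for the homogeneous ball, in every space $L^r(K)$ with $1\le r\le3/2$. In particular, for the unit disc with unweighted $L^2$ data and the $L^2$ penalty the exponent is $4/5$, while for the linearized problem it is at most $2/3$.
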